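\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Property}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}

\newenvironment{keyword}{\par{\noindent\bf Keywords:}}

\begin{document}

\title{Recoverable selection on paths, cycles and scenario trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper the recoverable selection problem is extended from two stages to an arbitrary graph of stages. Exactly $p$ out of $n$ items are chosen at every vertex, the sets chosen at adjacent vertices may differ in a limited number of items, and the total cost is minimized. The complexity of this problem is classified for all minor-closed classes of graphs. If a class contains all stars or all three-legged spiders, then no approximation is possible unless P=NP. Otherwise, if it contains all cycles or all paths with one pendant edge, then the problem lies between the bipartite and the general minimum cost exact matching problem and has a randomized FPTAS. In every other case it is polynomially solvable. The approximability of the min-max version on scenario trees is classified as well. In particular, two scenarios already make it inapproximable.
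\end{abstract}

\begin{keyword}
robust optimization; computational complexity; selection problem; multi-stage optimization; exact matching
\end{keyword}

\section{Introduction}
\label{sintro}

The \textsc{Selection} problem asks for a cheapest subset of exactly $p$ items from a set $E$ of $n$ items. In its \emph{recoverable} version a set $X$ is paid for in the first stage. Then new costs become known, at most $k$ items of $X$ are replaced, and the resulting set $Y$ is paid for. Kasperski and Zieli\'nski~\cite{KZ17} proved two contrasting results on this model. For interval costs the task is to find a cheapest pair $X,Y$ with $|X\setminus Y|\leq k$. This problem has a totally unimodular formulation and is polynomially solvable. For a list of $K$ cost scenarios one set $X$ is tied in the same way to $K$ sets $Y$. This problem cannot be approximated within any factor when $K$ is a part of the input.

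Draw a vertex for each selected set and an edge for each recovery constraint. The first result then concerns a single edge and the second one a star. Other graphs arise just as naturally. A team that is revised every month gives a path, a roster that must repeat every year gives a cycle, and information arriving over time gives a scenario tree. We ask \emph{for which graphs the recoverable selection problem remains tractable}.

The case of a single edge is well understood. It can be solved in linear time~\cite{LLW21}, and it stays polynomial for bases of two matroids~\cite{LPT22} and of two valuated matroids~\cite{IT22}. The last two papers also treat many bases, but under one constraint on the intersection of all of them. Sequences of matroid bases in which changes are priced, rather than limited, were studied in~\cite{GTW14}. Sequences of committees with limited changes were studied in~\cite{BFK20}. There each stage must reach its own score, which is NP-hard even if no change is allowed. The exact matching problem has appeared before in incremental and recoverable \emph{assignment} problems~\cite{SAO09,FHLW21}, where the solutions are matchings from the start. We are not aware of earlier work on how the complexity of recoverable selection depends on the graph.

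\paragraph{Our results}

In Section~\ref{secsum} we classify the problem of minimizing the total cost for every minor-closed class of graphs (Theorem~\ref{thmmain}). Four families decide the answer. \emph{Stars} and \emph{tripods} (three long paths with a common end) exclude any approximation. \emph{Cycles} and \emph{spurs} (a long path with one pendant edge in the middle) make the problem equivalent to bipartite minimum cost exact matching. If the first two families are not contained in the class, then there is a randomized FPTAS. If none of the four is, then there is a polynomial algorithm. We also show that the linear relaxation of~\cite{KZ17} remains exact precisely for disjoint unions of paths.

In Section~\ref{secrob} we minimize the worst-case cost on a scenario tree. If all but $w$ vertices of the tree lie on one path, then there is a randomized approximation scheme whose running time is a polynomial of degree $O(w+1)$. For exact algorithms with unary costs this degree is attained, and it is optimal under the randomized Exponential Time Hypothesis. A minor-closed class of forests in which $w$ is unbounded on trees allows no approximation. The classification shows that the moment at which uncertainty is resolved can matter more than the number of scenarios. With only two scenarios and the expected cost, the problem is polynomial if the true scenario is revealed after the first stage or a bounded number of stages before the end. It is equivalent to bipartite exact matching if the scenario is revealed after the second stage, and inapproximable if it is revealed halfway.

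\section{Problems formulation}
\label{pform}

We write $[n]=\{1,\dots,n\}$ and use the following notation:
\begin{itemize}
\item $\Phi=\{X\subseteq E: |X|=p\}$, where $|E|=n$ and $p\in[n]$,
\item $H=(V,A)$ is a simple undirected graph, called the \emph{stage graph},
\item $k_{uv}\in\{0,\dots,p\}$ is the \emph{recovery parameter} of edge $uv\in A$,
\item $c^v_e$ is the nonnegative integer cost of item $e$ at vertex $v$.
\end{itemize}
A \emph{plan} is a family $(X_v)_{v\in V}$ of sets from $\Phi$ such that $|X_u\setminus X_v|\leq k_{uv}$ for every $uv\in A$. This condition is symmetric in $u$ and $v$, and a plan always exists. Our first problem is
$$\textsc{Multi-Stage Selection}:\; opt=\min_{(X_v)}\ \sum_{v\in V}\sum_{e\in X_v}c^v_e .$$
It covers interval costs, since the worst case puts every cost at its upper bound. It also covers the expected cost on a scenario tree, after the costs at each vertex are multiplied by the probability of reaching it.

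In the second problem $H$ is a rooted tree. A \emph{scenario} is the vertex set of a path from the root to a childless vertex, $\mathcal{U}$ is the set of all scenarios, and $K=|\mathcal{U}|$:
$$\textsc{Robust Multi-Stage Selection}:\; \min_{(X_v)}\ \max_{S\in\mathcal{U}}\ \sum_{v\in S}\sum_{e\in X_v}c^v_e .$$
For a star rooted at its center, with equal recovery parameters, this is the recoverable problem with discrete scenarios from~\cite{KZ17}.

The \emph{spider} $\Sp(a_1,a_2,a_3)$ consists of a center and three paths, called \emph{legs}, which start at the center and have $a_1$, $a_2$ and $a_3$ edges. Our four families are the \emph{stars} $K_{1,s}$, the \emph{tripods} $\Sp(s,s,s)$, the \emph{cycles} $C_s$ and the \emph{spurs} $\Sp(1,s,s)$. Setting $k_{uv}=0$ has the effect of contracting the edge $uv$, and setting $k_{uv}=p$ has the effect of deleting it. A vertex with zero costs and no effective edges can be ignored. This gives the following property, which is the reason for considering minor-closed classes.

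\begin{pro}
\label{pminor}
If $H'$ is a minor of $H$, then every instance of \textsc{Multi-Stage Selection} on $H'$ is equivalent to an instance on $H$.
\end{pro}

In the \textsc{Exact Matching} problem we are given a graph with integer edge costs, a set of red edges and a number $r$. We seek a cheapest perfect matching with exactly $r$ red edges, or the information that there is none. The version without costs was posed in~\cite{PY82}. It has a randomized polynomial algorithm which never returns a wrong matching and finds a correct one, if any exists, with probability at least $1/2$~\cite{MVV87}. We will use the following standard encoding.

\begin{lem}
\label{leq}
Let $G$ be a multigraph with $N$ edges and integer costs, and let $\pi_i(\MM)=r_i$, $i\in[d]$, be linear equations with integer coefficients on its perfect matchings $\MM$. Assume that the coefficients, the numbers $r_i$ and all values $\pi_i(\MM)$ are at most $U$ in absolute value. Then finding a cheapest perfect matching which satisfies the equations reduces to one instance of \textsc{Exact Matching} with $O(N(2U+1)^d)$ edges and the same nonzero costs. The new graph is bipartite if $G$ is.
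\end{lem}
\begin{proof}
Let $R=2U+1$. Since $|\pi_i(\MM)-r_i|<R$, the system is equivalent to the single equation $\sum_i R^{i-1}\pi_i(\MM)=\sum_i R^{i-1}r_i$. All perfect matchings have the same size, so we can add $R^d$ to each of its coefficients and adjust the right-hand side. The coefficients now belong to $[2R^d]$. Replace an edge with coefficient $j$ by a path of $2j+1$ edges. A perfect matching uses either all odd-numbered edges of this path, which corresponds to choosing the original edge, or all even-numbered ones. Color $j$ of the odd-numbered edges red and put the original cost on the first edge.
\end{proof}

By trying every value of the total cost as a second equation, we obtain from~\cite{MVV87} a randomized pseudopolynomial algorithm for \textsc{Exact Matching} with costs. For costs given in binary we know of neither a polynomial algorithm nor an NP-hardness proof, even in bipartite graphs. All randomized algorithms below are repeated often enough to succeed with high probability. A \emph{reduction} is a polynomial time Turing reduction which keeps polynomially bounded costs polynomially bounded.

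\section{Multi-stage selection}
\label{secsum}

\paragraph{Hard stage graphs}

We first show what a single leg can enforce. Let $v_0,v_1,\dots,v_a$ be a leg with center $v_0$. Choose nonnegative integers $k_1,\dots,k_{a+1}$ with sum $p$, and let $k_t$ be the recovery parameter of $v_{t-1}v_t$ for $t\in[a]$. The \emph{reference sequence} $\delta_1\leq\dots\leq\delta_p$ contains $k_t$ copies of each $t\in[a+1]$. The set $E$ consists of some \emph{proper} items and of $p$ \emph{spare} items. Each proper item $e$ has a \emph{label} $\lambda(e)\in[a+1]$ and is \emph{banned} at all $v_t$ with $t\geq\lambda(e)$. The spare items are banned at the center only. Different legs use the same items, but each has its own labels.

\begin{lem}
\label{lleg}
A set $X$ of $p$ proper items, chosen at the center, can be extended along the leg without using banned items if and only if the $j$th smallest label in $X$ is at least $\delta_j$ for every $j\in[p]$.
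\end{lem}
\begin{proof}
The condition says that, for each $t\in[a]$, at most $k_1+\dots+k_t$ items of $X$ have labels at most~$t$. It is necessary, because all these items belong to $X\setminus X_{v_t}$ and $|X\setminus X_{v_t}|\leq k_1+\dots+k_t$. If it holds, sort $X$ by labels and obtain $X_{v_t}$ by replacing the first $k_1+\dots+k_t$ items of $X$ with the first $k_1+\dots+k_t$ spare items.
\end{proof}

The part of the next theorem which concerns stars is essentially \cite[Theorem~1]{KZ17}.

\begin{thm}
\label{thmnp}
Deciding whether $opt=0$ is NP-complete on stars and on tripods, even if all costs belong to $\{0,1\}$ and all recovery parameters are equal to~$1$.
\end{thm}
\begin{proof}
In both constructions an item costs~1 where it is banned and~0 elsewhere.

For stars, take a graph $G$ and a number $p$. The proper items are the nodes of $G$. For each edge of $G$ create a leg with $a=1$, $k_1=1$ and $k_2=p-1$, in which the two ends of the edge have label~1 and all other nodes have label~2. By Lemma~\ref{lleg}, $opt=0$ if and only if $G$ has an independent set of size $p$.

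For tripods we use the NP-complete \textsc{Numerical 3-Dimensional Matching} problem~\cite{GJ79}. We are given three lists $q^i_1\leq\dots\leq q^i_m$, $i\in[3]$, whose entries add up to $mQ$. The question is whether they can be split into $m$ triples of sum $Q$, each with one entry from every list. Set $p=m$. The proper items are the triples $(j_1,j_2,j_3)\in[m]^3$ with $q^1_{j_1}+q^2_{j_2}+q^3_{j_3}=Q$. Each leg has $m-1$ edges and the reference sequence $1,\dots,m$. On the $i$th leg the item $(j_1,j_2,j_3)$ has label $j_i$.

By Lemma~\ref{lleg}, a solution of the matching problem extends to a plan of cost~0. Conversely, let $X$ be the set at the center of such a plan. For all $i\in[3]$ and $j\in[m]$, the $j$th smallest of the $m$ values $q^i_{j_i}$, $(j_1,j_2,j_3)\in X$, is at least $q^i_j$. Both sides of these $3m$ inequalities add up to $mQ$, so all of them are equalities. Hence the triples of values given by $X$ use up each list exactly, and the answer is yes.
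\end{proof}

When one leg is short, the two long legs can still describe a perfect matching, and the short one counts its colors.

\begin{lem}
\label{lcol}
Let $G$ be a bipartite graph with $m\geq 2$ nodes on each side, nonnegative edge costs $\omega_e$ and edge colors from $[a+1]$. Let $r_1,\dots,r_{a+1}$ be nonnegative integers with sum $m$. Finding a cheapest perfect matching with exactly $r_t$ edges of each color $t$ reduces to one instance of \textsc{Multi-Stage Selection} on $\Sp(a,m-1,m-1)$. The same holds for the robust problem with the root at the end of the first leg.
\end{lem}
\begin{proof}
Set $p=m$ and let the edges of $G$ be the proper items. On the first leg the label is the color and $k_t=r_t$. Number the nodes on each side by $1,\dots,m$. On the other two legs the label is the left and the right end of the edge, respectively, and the reference sequence is $1,\dots,m$. Let $D$ be the sum of all three reference sequences and let $M=1+\sum_e\omega_e$. An item costs $M(D+1)$ where it is banned. At the center, a proper item $e$ costs $\omega_e$ plus $M$ times the sum of its three labels. All other costs are~0.

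Consider a plan without banned items and its set $X$ at the center. By Lemma~\ref{lleg} the labels of $X$ add up to at least $D$. Equality holds if and only if they coincide with the reference sequences, that is, if $X$ is a matching of the required kind. Every such matching extends to a plan without banned items. So $opt<M(D+1)$ if and only if a required matching exists, and then $opt-MD$ is its minimum cost. In the robust problem the center lies in both scenarios and each vertex lies in at least one, so the same argument applies.
\end{proof}

\begin{thm}
\label{thmem}
Bipartite \textsc{Exact Matching} reduces to \textsc{Multi-Stage Selection} on spurs, and also to \textsc{Multi-Stage Selection} on cycles with all recovery parameters equal to~$1$.
\end{thm}
\begin{proof}
Let $G$ have sides $L$ and $R$ of size $m\geq 2$, and let $z$ be the number of its red edges. We can assume that $0\leq r\leq\min\{m,z\}$ and, after a shift, that the costs $\omega_e$ are nonnegative. For spurs apply Lemma~\ref{lcol} with $a=1$.

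For cycles we first build a digraph. Replace each red edge $ij$, $i\in L$, $j\in R$, with a path $i,j',i',j$ through two new nodes $j'\in R'$ and $i'\in L'$, and put its cost on $ij'$. Direct all edges from $L\cup L'$ to $R\cup R'$. Add \emph{return arcs} of cost~0, namely an arbitrary perfect matching from $R$ to $L$ and the arcs $(j',i')$. A \emph{cover} is a set of arcs with exactly one arc entering and one arc leaving each node. Every cover consists of all return arcs and a perfect matching of the subdivided graph. Thus covers correspond to perfect matchings of $G$ of the same cost.

Number the nodes by $1,\dots,N$ in the order $R',L,R,L'$, and call an arc $(x,y)$ \emph{backward} if $y<x$. Exactly $m$ return arcs are backward. A non-red edge of $G$ gives no backward arc. A red edge gives two backward arcs of the cover, $(i,j')$ and $(i',j)$, if it is in the matching, and one, $(i',j')$, if it is not. Hence the matching has $r$ red edges if and only if the cover has $p:=m+z+r$ backward arcs.

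The items are the arcs, and the stage graph is the cycle $v_1,\dots,v_N$, with indices taken modulo~$N$. The \emph{window} of $e=(x,y)$ is $v_x,v_{x+1},\dots,v_{y-1}$. It is a nonempty proper part of the cycle, and it contains $v_N$ if and only if $e$ is backward. Let $M=1+\sum_e\omega_e$ and $\theta=2MN(p-1)+M$. Outside its window the item $e$ costs $\theta$. Inside it costs $2M$, with a correction of $\omega_e-M$ at $v_x$ and a correction of $-M$ at $v_{y-1}$. All costs are nonnegative.

Take a cover with $p$ backward arcs and use each of its arcs throughout its window. Then $|X_{v_N}|=p$, and across each edge of the cycle one item enters and one leaves. This is a plan, and its cost is $2MN(p-1)$ plus the cost of the cover, which is less than $\theta$.

Conversely, consider a plan of cost less than $\theta$. It uses items only within their windows. An item with tail $t$ in $X_{v_t}$ belongs to $X_{v_t}\setminus X_{v_{t-1}}$, and an item with head $t$ in $X_{v_{t-1}}$ belongs to $X_{v_{t-1}}\setminus X_{v_t}$. Both differences have at most one element. So the plan collects at most $2N$ corrections $-M$, and it must collect all $2N$, since otherwise its cost would be at least $\theta$. Therefore, for every $t$, exactly one item enters at $v_t$ and it has tail $t$, and exactly one item leaves and it has head $t$. It follows that every used item is used throughout its window, and that the used items form a cover. Its backward arcs are the $p$ items of $X_{v_N}$. Hence $opt<\theta$ if and only if $G$ has a perfect matching with $r$ red edges, and then $opt-2MN(p-1)$ is the minimum cost of such a matching.
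\end{proof}

\paragraph{The linear relaxation}

Consider the linear program
\begin{equation}
\label{lp}
\begin{array}{rll}
\min & \sum_{v\in V}\sum_{e\in E}c^v_ex^v_e\\[1mm]
\text{s.t.} & \sum_{e\in E}x^v_e=p, & v\in V,\\
& \sum_{e\in E}z^{uv}_e\geq p-k_{uv}, & uv\in A,\\
& 0\leq z^{uv}_e\leq x^u_e,\ \ z^{uv}_e\leq x^v_e, & uv\in A,\ e\in E,\\
& 0\leq x^v_e\leq 1, & v\in V,\ e\in E.
\end{array}
\end{equation}
For a single edge it is, up to a change of variables, the program shown to be integral in~\cite{KZ17}.

\begin{thm}
\label{thmlp}
The value of~(\ref{lp}) equals $opt$ for all instances on $H$ if and only if $H$ is a disjoint union of paths.
\end{thm}
\begin{proof}
For a path $v_1,\dots,v_T$ we use a layered flow network. It has a node $(t,e)$ of capacity~1 and cost $c^{v_t}_e$ for all $t\in[T]$ and $e\in E$. For $t<T$ it has arcs from $(t,e)$ to $(t+1,e)$, and a hub of capacity $k_{v_tv_{t+1}}$ with arcs from all of layer $t$ and to all of layer $t+1$. We send $p$ units from the first layer to the last one. A solution of~(\ref{lp}) gives a flow of the same cost, in which $z_e^{v_tv_{t+1}}$ units go directly from $(t,e)$ to $(t+1,e)$ and the rest goes through the hub. Some minimum cost flow is integral~\cite{AMO93}, and the nodes it uses form a plan.

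Every other graph has $K_{1,3}$ or $C_3$ as a minor. The construction behind Property~\ref{pminor} also preserves the value of~(\ref{lp}), so it is enough to check the two instances in Table~\ref{tablp}.

\begin{table}[h]
\centering
\caption{Costs on $K_{1,3}$ with center $v_0$ and $p=2$ (left) and on $C_3$ with $p=3$ (right). All recovery parameters are~1.}\label{tablp}
\begin{tabular}{c|cccc}
 & $e_1$&$e_2$&$e_3$&$e_4$\\ \hline
$v_0$&0&0&0&1\\
$v_1$&0&1&1&0\\
$v_2$&1&0&1&0\\
$v_3$&1&1&0&0
\end{tabular}
\qquad\qquad
\begin{tabular}{c|ccc|ccc}
 & $e_1$&$e_2$&$e_3$&$g_1$&$g_2$&$g_3$\\ \hline
$v_1$&0&2&2&1&0&0\\
$v_2$&2&0&2&0&1&0\\
$v_3$&2&2&0&0&0&1
\end{tabular}
\end{table}

In the first instance, half of each item at $v_0$ and the set $\{e_i,e_4\}$ at $v_i$ give a fractional solution of cost $1/2$. A plan of cost~0 would have to use these sets at the leaves and two of $e_1,e_2,e_3$ at $v_0$, so $X_{v_0}$ would be disjoint from one of the leaf sets. Thus $opt\geq 1$. In the second instance, take at $v_i$ both items $g_j$, $j\neq i$, and half of $e_i$ and of $g_i$. This is feasible and costs $3/2$. A plan of cost at most~1 would have cost~0 at two vertices, but their zero-cost sets share only one item. Thus $opt\geq 2$.
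\end{proof}

\paragraph{Tractable stage graphs}

A \emph{necklace} of $H$ is a partition of $V$ into \emph{beads} $B_1,\dots,B_T$, with \emph{ports} $u_t,v_t\in B_t$, such that every edge lies inside a bead or is one of the \emph{links} $v_tu_{t+1}$, where $u_{T+1}=u_1$. The two ports of a bead may coincide. The parameter $\kappa_t$ of the $t$th link is its recovery parameter if the link is an edge of $H$, and $p$ otherwise. A bead is \emph{large} if it has more than one vertex. A necklace is a \emph{dumbbell} if $u_1=v_1$, $u_T=v_T$, the beads $B_2,\dots,B_{T-1}$ are not large, and the link $v_Tu_1$ is not needed to account for the edges of $H$.

It is known that a connected graph without a large star minor is a subdivision of a small graph (see~\cite{KW91}). The next lemma includes a short proof of this fact.

\begin{lem}
\label{lstr}
Let $s\geq 3$ and $h=s^4(2s+1)$. Let $H$ be connected and have neither $K_{1,s}$ nor $\Sp(s,s,s)$ as a minor. Then we can find in polynomial time a necklace whose large beads have at most $h$ vertices in total. Moreover:
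\begin{enumerate}
\item[(a)] if $H$ is a tree or a cycle, we can have $u_t=v_t$ for all $t$, and in a tree these vertices form a path;
\item[(b)] if $H$ has neither $C_s$ nor $\Sp(1,s,s)$ as a minor, we can have a dumbbell.
\end{enumerate}
\end{lem}
\begin{proof}
For paths and cycles take one-vertex beads. In case~(b) a cycle has fewer than $s$ vertices and is taken as one bead. So assume that $H$ has a \emph{branch} vertex, that is, a vertex of degree at least~3.

All degrees are less than $s$, so at most $s^2$ vertices lie within distance~2 of a given vertex. If there were $s^3$ branch vertices, we could pick $s$ of them at pairwise distances at least~3. Their incident edges form a forest. It extends to a spanning tree with $s$ branch vertices, and hence with more than $s$ leaves. Contracting the inner vertices of this tree would give a $K_{1,s}$ minor. So there are fewer than $s^3$ branch vertices.

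Split the edges of $H$ into \emph{threads}. These are paths, possibly closed, whose inner vertices have degree~2 and whose ends do not. Each thread ends at a branch vertex, so there are fewer than $s^4$ threads. Call a thread \emph{long} if it has at least $2s$ inner vertices, and delete the inner vertices of all long threads. At most $h$ vertices remain, and we call the remaining components \emph{clusters}.

No cluster contains three ends of long threads. Otherwise we would contract it and take the first $s$ inner vertices from each of these ends, obtaining $\Sp(s,s,s)$. Hence the long threads join the clusters into a path or a cycle, possibly with just one cluster. The beads are the clusters and the single inner vertices of long threads, in this order. The ports of a cluster are the ends of long threads in it. If there is only one such end we use it as both ports, and if there is none we use any vertex as both ports.

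If $H$ is a tree, then the long threads and the paths between the ports of each cluster form one path. Delete its edges and take the components as beads. Each of them contains one vertex of the path, and the large ones lie inside clusters. This proves~(a).

In case~(b) the clusters are not joined into a cycle, because a cycle through a long thread has more than $s$ edges. Suppose that a cluster $B$ lies between two long threads, and let $W$ be a shortest path in $B$ between its ports. If $B$ has a vertex outside $W$, then some such vertex is adjacent to $W$, and contracting $W$ gives $\Sp(1,s,s)$. Otherwise $B$ is the chordless path $W$ and its ports have degree~2 in $H$, which is impossible for ends of threads. So only the first and the last bead can be clusters.
\end{proof}

Fix a plan and a bead $B$ with ports $u$ and $v$. The \emph{type} of item $e$ is $\tau_e=\{y\in B: e\in X_y\}$, and the \emph{pattern} of a type $\tau$ is $\tau\cap\{u,v\}$. Write $c_e(\tau)=\sum_{y\in\tau}c^y_e$. The \emph{profile} of $B$ lists, for each $\tau\subseteq B$, the number of items of type $\tau$. The numbers $|X_y|$ and $|X_y\setminus X_{y'}|$, $y,y'\in B$, depend only on the profile. We call a profile \emph{admissible} if it satisfies all size and recovery constraints inside $B$.

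A \emph{rule} for $B$ assigns to each item $e$ and each $P\subseteq\{u,v\}$ a type $\rho(e,P)$ with pattern $P$. A plan \emph{follows} the rule if $\tau_e=\rho(e,\tau_e\cap\{u,v\})$ for all $e$. Thus a rule reconstructs all sets inside the bead from the sets at its ports. The following lemma shows that few rules are needed. Its proof is in the spirit of algorithms for transportation problems with few sinks~\cite{TN95}.

\begin{lem}
\label{lrule}
For each bead $B$ one can list at most $(n+1)^{4^{|B|}}$ rules, in polynomial time for fixed $|B|$, so that some optimal plan follows a listed rule in every bead.
\end{lem}
\begin{proof}
Number the pairs $(y,e)\in V\times E$ by $0,\dots,n|V|-1$, and give the $j$th pair the cost $\tilde c^{\,y}_e=2^{n|V|}c^y_e+2^j$. Different plans now have different costs. The plan which is optimal for $\tilde c$ is also optimal for $c$, and we consider this plan.

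Take two types $\sigma\neq\tau$ with the same pattern and put $\Delta(e)=\tilde c_e(\sigma)-\tilde c_e(\tau)$. Suppose that $e$ has type $\sigma$ and $e'$ has type $\tau$. Exchanging their types changes neither the profile nor the sets at the ports. So it gives another plan, which must be more expensive, and thus $\Delta(e)<\Delta(e')$. Consequently the list of all items, sorted by $\Delta$, can be cut in one of its $n+1$ positions so that all items of type $\sigma$ precede the cut and all items of type $\tau$ follow it.

Try all choices of one cut for each unordered pair of types with equal patterns. Say that $\sigma$ \emph{beats} $\tau$ for the items before the cut, and that $\tau$ beats $\sigma$ for the others. Let $\rho(e,P)$ be the type with pattern $P$ which beats all other such types for $e$, and let $\rho(e,P)=P$ if there is none. For the correct cuts $\tau_e$ beats all other types with its pattern, so the plan follows~$\rho$.
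\end{proof}

\begin{lem}
\label{ldumb}
For fixed $h$, \textsc{Multi-Stage Selection} is polynomially solvable on dumbbells whose large beads have at most $h$ vertices.
\end{lem}
\begin{proof}
If $T=1$, add an isolated vertex with zero costs as a second bead. Choose listed rules for $B_1$ and $B_T$, and let $\rho$ be the rule for $B_1$. Group the items by the pair $(\rho(e,\emptyset),\rho(e,\{v_1\}))$. There are at most $4^h$ groups. Choose, for each group, how many of its items belong to $X_{v_1}$. These numbers determine the profile of $B_1$, and we discard them unless it is admissible. The cost incurred in $B_1$ is now a constant plus
$$\sum_{e\in X_{v_1}}\bigl(c_e(\rho(e,\{v_1\}))-c_e(\rho(e,\emptyset))\bigr).$$
Do the same for $B_T$. What remains is a problem on the path $v_1,\dots,v_T$, with a prescribed number of items from each group at both ends. It is a minimum cost flow problem in the acyclic network from Theorem~\ref{thmlp}, with one supply node for each group in the first layer and one demand node for each group in the last layer. There are polynomially many choices. Each integral flow gives a plan, and by Lemma~\ref{lrule} the best of them is optimal.
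\end{proof}

We now express general necklaces by matchings. For $t\in[T]$ and $e\in E$ create two nodes $\alpha_{t,e}$ and $\beta_{t,e}$, which represent $e$ at $u_t$ and at $v_t$. The \emph{gadget of the $t$th link} contains the edges $\beta_{t,e}\alpha_{t+1,e}$, $e\in E$, and $\kappa_t$ disjoint edges $g_jg'_j$ on new nodes. Every $g_j$ is joined to all $\beta_{t,e}$, and every $g'_j$ is joined to all $\alpha_{t+1,e}$.

\begin{pro}
\label{plink}
Let $X,Y\subseteq E$. The gadget has a matching which covers exactly the nodes $g_j,g'_j$, $j\in[\kappa_t]$, the nodes $\beta_{t,e}$, $e\in X$, and the nodes $\alpha_{t+1,e}$, $e\in Y$, if and only if $|X|=|Y|$ and $|X\setminus Y|\leq\kappa_t$.
\end{pro}

Indeed, such a matching joins equally many $\beta$-nodes and $\alpha$-nodes to the new nodes, at most $\kappa_t$ of each kind, and pairs the other covered nodes item by item. For the converse, match the items of $X\cap Y$ directly, use $|X\setminus Y|$ pairs $g_j,g'_j$ for the remaining items, and match the other pairs to each other.

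\begin{lem}
\label{lneck}
For fixed $h$, \textsc{Multi-Stage Selection} on necklaces whose large beads have at most $h$ vertices in total reduces to \textsc{Exact Matching}. If $u_t=v_t$ for all $t$, then it reduces to bipartite \textsc{Exact Matching}.
\end{lem}
\begin{proof}
Choose a listed rule and an admissible profile for $B_1$ and for every large bead. There are polynomially many choices. A one-vertex bead has the unique rule $\rho(e,P)=P$. Take all link gadgets and add the following edges for each bead $B_t$ with rule $\rho$.
\begin{itemize}
\item If $u_t=v_t$, add the edge $\alpha_{t,e}\beta_{t,e}$ for every $e$. It stands for the pattern $\emptyset$.
\item If $u_t\neq v_t$, add a triangle on $\alpha_{t,e}$, $\beta_{t,e}$ and a new node $\gamma_{t,e}$ for every $e$. The edges $\alpha_{t,e}\beta_{t,e}$, $\alpha_{t,e}\gamma_{t,e}$ and $\beta_{t,e}\gamma_{t,e}$ stand for the patterns $\emptyset$, $\{v_t\}$ and $\{u_t\}$, respectively. If the profile has $n'$ items with one-element patterns, add $n-n'$ further nodes, each joined to all $\gamma_{t,e}$.
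\end{itemize}
For given $t$ and $e$, a matching contains at most one edge which stands for a pattern. If it contains none, we assign the pattern $\{u_t,v_t\}$. Give item $e$ the type $\rho(e,P)$, where $P$ is its pattern. Then $e\in X_{u_t}$ exactly when $\alpha_{t,e}$ is left to a link gadget, and $e\in X_{v_t}$ exactly when $\beta_{t,e}$ is.

The edge which stands for $P$ gets the cost $c_e(\rho(e,P))-c_e(\rho(e,\{u_t,v_t\}))$, and all other edges get the cost~0. The cost of the sets $X_y$ then equals the cost of the matching plus a constant. Likewise, the number of items of a given type in a bead is a constant plus a linear function of the matching with coefficients in $\{-1,0,1\}$. So the chosen profiles are expressed by at most $2^h+2$ equations, and Lemma~\ref{leq} applies with $U=n$.

A perfect matching which satisfies these equations gives a plan. The constraints inside $B_1$ and inside the large beads hold by admissibility. Property~\ref{plink} gives the recovery constraints on the links and carries the size $p$ over to the other beads. Conversely, every plan with the chosen rules and profiles gives such a matching, since the $n-n'$ unused nodes $\gamma_{t,e}$ can be matched to the further nodes. By Lemma~\ref{lrule} the best plan over all choices is optimal. If $u_t=v_t$ for all $t$, then the graph is bipartite, with the nodes $\alpha,g$ on one side and $\beta,g'$ on the other.
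\end{proof}

\begin{lem}
\label{lscale}
For either of the two problems and $\epsilon\in(0,1]$, a $(1+\epsilon)$-approximate plan can be found by solving at most $n|V|$ instances with the same graph and costs of size $O((p|V|)^2/\epsilon)$.
\end{lem}
\begin{proof}
We use the usual rounding. Try every candidate for the largest cost $\bar c=c^v_e$ with $e\in X_v$ in an optimal plan, and keep the best result. The correct $\bar c$ is at most the optimal value. If $\bar c=0$, replace all positive costs by~1. Otherwise put $\mu=\epsilon\bar c/(p|V|)$. Replace each cost $c\leq\bar c$ by $\lfloor c/\mu\rfloor$ and each larger cost by $p|V|\lfloor\bar c/\mu\rfloor+1$. A plan which is optimal for the new costs uses none of the larger costs. Its true value therefore exceeds the optimum by at most $\mu p|V|=\epsilon\bar c$.
\end{proof}

We can now state the classification.

\begin{thm}
\label{thmmain}
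Let $\HH$ be a minor-closed class of graphs, and consider \textsc{Multi-Stage Selection} with stage graphs from $\HH$.
\begin{enumerate}
\item If $\HH$ contains all stars or all tripods, then the problem is strongly NP-hard and cannot be approximated within any factor unless P=NP.
\item Otherwise, if $\HH$ contains all cycles or all spurs, then bipartite \textsc{Exact Matching} reduces to the problem, and the problem reduces to \textsc{Exact Matching}. It has a randomized pseudopolynomial algorithm and a randomized FPTAS. If all connected graphs in $\HH$ are trees or cycles, then it is equivalent to bipartite \textsc{Exact Matching}.
\item Otherwise the problem is polynomially solvable.
\end{enumerate}
\end{thm}
\begin{proof}
An algorithm with any finite ratio decides whether $opt=0$, so case~1 follows from Theorem~\ref{thmnp}. In the other cases there is an $s\geq 3$ such that no graph in $\HH$ has $K_{1,s}$ or $\Sp(s,s,s)$ as a minor. Components can be solved separately, so Lemma~\ref{lstr} applies. Case~2 follows from Theorem~\ref{thmem} and Lemmas~\ref{lstr}(a), \ref{lneck} and~\ref{lscale}. In case~3 we can choose $s$ so that $C_s$ and $\Sp(1,s,s)$ are excluded as well, and we use Lemmas~\ref{lstr}(b) and~\ref{ldumb}.
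\end{proof}

Two scenarios which share $a+1$ stages and then continue for $\ell$ stages each give the spider $\Sp(a,\ell,\ell)$. By Theorem~\ref{thmmain}, minimizing the expected cost is polynomial if $a=0$ or $\ell$ is fixed. It is equivalent to bipartite \textsc{Exact Matching} if $a\geq 1$ is fixed and $\ell$ is arbitrary, and it is inapproximable if $a=\ell$ is a part of the input.

\section{Robust multi-stage selection}
\label{secrob}

The min-max problem is weakly NP-hard already for a root with two children~\cite{KZ17}. So the question here is when it can be approximated. Lemma~\ref{lrule} is no longer available, because an exchange which helps one scenario may hurt another. On trees we can do without it. Let $w(H)$ be the number of vertices of a tree $H$ which lie outside a longest path, and let $C\geq 2$ be an upper bound on the costs.

\begin{thm}
\label{thmtree}
On a tree $H$ with $w=w(H)$, both problems can be solved by a randomized algorithm in time $(n|V|C)^{O(w+1)}$. For $\epsilon\in(0,1/2]$, a $(1+\epsilon)$-approximate plan can be found in randomized time $(n|V|/\epsilon)^{O(w+1)}$ times a polynomial in the input size.
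\end{thm}
\begin{proof}
Let $v_1,\dots,v_T$ be a longest path. The components left after deleting its edges form a necklace with $u_t=v_t$. Take all link gadgets. For each $t$ and $e$ add a path $\alpha_{t,e},\beta'_{t,e},\alpha'_{t,e},\beta_{t,e}$ through two new nodes. Replace its first edge by parallel edges, one for each type $\tau\subseteq B_t$ with $v_t\notin\tau$. Replace its middle edge by parallel edges, one for each type with $v_t\in\tau$.

A perfect matching contains either a middle edge, or a first edge together with the last one. So it selects exactly one type for $e$ in $B_t$, and it leaves $\alpha_{t,e}$ and $\beta_{t,e}$ to the link gadgets exactly when $e\in X_{v_t}$. By Property~\ref{plink}, perfect matchings describe precisely those families $(X_v)$ in which the sets on the path have equal sizes and satisfy the recovery constraints of the path. The multigraph is bipartite and has $O(2^wn^2|V|)$ edges.

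The following quantities are linear functions of the matching, with coefficients and values in $\{0,\dots,n|V|C\}$:
\begin{itemize}
\item $|X_v|$ for $v=v_1$ and for the $w$ vertices outside the path,
\item $|X_u\setminus X_v|$ for the $w$ edges outside the path,
\item the costs of the $K\leq w+2$ scenarios or, for the first problem, the total cost.
\end{itemize}
There are at most $3w+3$ of them. Try all vectors of their values in which the sizes equal $p$ and the recovery constraints hold. Test each vector by Lemma~\ref{leq} and the algorithm of~\cite{MVV87}, and return the best plan found. This proves the first claim, and the second one follows from Lemma~\ref{lscale}.
\end{proof}

\begin{thm}
\label{thmrob}
Let $\HH$ be a minor-closed class of forests, and consider \textsc{Robust Multi-Stage Selection} on rooted trees from $\HH$. If $\HH$ contains all stars or all tripods, then the problem cannot be approximated within any factor unless P=NP. On tripods this holds even for $K=2$. Otherwise the problem has a randomized pseudopolynomial algorithm and a randomized FPTAS.
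\end{thm}
\begin{proof}
Whatever the root, a plan has worst-case cost~0 if and only if its total cost is~0. So Theorem~\ref{thmnp} applies, and a tripod rooted at the end of a leg has two scenarios. If $\HH$ excludes a star and a tripod, then Lemma~\ref{lstr}(a) gives $w(H)\leq h$ for all trees in $\HH$, and we use Theorem~\ref{thmtree}.
\end{proof}

We finally show that the exponent in Theorem~\ref{thmtree} must grow linearly with $w$. The \emph{randomized Exponential Time Hypothesis} says that, for some $\xi>0$, no bounded-error algorithm solves \textsc{3-SAT} with $N$ variables in time $O(2^{\xi N})$. By the sparsification lemma~\cite{IPZ01} and the usual linear reduction, the same then holds, with another $\xi>0$, for \textsc{1-in-3-SAT} with at most $N$ variables and at most $N$ clauses. Note that $w(\Sp(a,\ell,\ell))=a$ for $\ell\geq a$.

\begin{thm}
\label{thmeth}
Assume the randomized Exponential Time Hypothesis. There is an $\eta>0$ such that, for every sufficiently large fixed $a$, neither problem can be solved on the spiders $\Sp(a,\ell,\ell)$, $\ell\geq a$, in randomized time $O(I^{\eta a})$. Here $I$ is the size of the instance with costs written in unary. For the robust problem this holds even for $K=2$.
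\end{thm}
\begin{proof}
Take an instance of \textsc{1-in-3-SAT} and let $q=\lceil N/a\rceil$. Split the variables into $a$ groups and the clauses into $a$ blocks, all of size at most $q$. Number the clauses of each block from~0. For an assignment $\sigma$ to one group, let $n_{ij}(\sigma)$ be the number of literals that it makes true in clause $j$ of block $i$. Put $\pi_i(\sigma)=\sum_j4^jn_{ij}(\sigma)$ and $r_i=\sum_j4^j$, where $j$ runs over the clauses of block $i$. A clause has three literals, so no carries occur in base~4. Hence assignments $\sigma_1,\dots,\sigma_a$ to the groups solve the instance if and only if $\sum_{g\in[a]}\pi_i(\sigma_g)=r_i$ for all $i\in[a]$.

For each group create two nodes and join them by internally disjoint paths, one for each assignment $\sigma$. The path of $\sigma$ has $2\sum_i\pi_i(\sigma)+3$ edges. Exactly $\pi_i(\sigma)$ of its odd-numbered edges get color $i$, for $i\in[a]$, and all its other edges get color $a+1$. The resulting graph is bipartite, with $m$ nodes on each side, where $a<m=O(a^28^q)$. A perfect matching uses the odd-numbered edges on exactly one path of each group, and the even-numbered edges on all other paths. So the instance is solvable if and only if some perfect matching has exactly $r_i$ edges of each color $i\in[a]$.

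If $\sum_ir_i>m$, the answer is no. Otherwise apply Lemma~\ref{lcol} with zero edge costs and $r_{a+1}=m-\sum_{i\in[a]}r_i$. For fixed $a$ it produces an instance in time $O(2^{bN/a})$, including the unary encoding, where $b$ is an absolute constant. For $\eta=\xi/b$ and $a\geq b/\xi$, an $O(I^{\eta a})$ algorithm would solve \textsc{1-in-3-SAT} in time $O(2^{\xi N})$.
\end{proof}

\section{Conclusions and open problems}

In this paper we have determined how the complexity of recoverable selection depends on the graph of its recovery constraints. The integrality known for two stages extends to paths and no further. Polynomial solvability extends to paths with a bounded graph attached at each end. Closing a long path into a cycle, or attaching one edge in its middle, gives exact matching. Three long legs, or many short ones, rule out approximation. The last boundary is the same for the total cost and for the worst-case cost on scenario trees.

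Some questions remain. Whether case~2 of Theorem~\ref{thmmain} really differs from case~3 depends on the complexity of \textsc{Exact Matching} with binary costs. A deterministic polynomial algorithm for bipartite exact matching without costs has recently been announced~\cite{Du26}. We have not used it, but together with Lemma~\ref{leq} it would remove the randomness from our algorithms for trees and cycles. For beads with two different ports our reduction produces non-bipartite graphs, and we do not know whether this can be avoided. It would also be interesting to find the corresponding classification when the selected sets are bases of a partition or graphic matroid.

\begin{thebibliography}{99}

\bibitem{AMO93} R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin. \emph{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.

\bibitem{BFK20} R.~Bredereck, T.~Fluschnik, and A.~Kaczmarczyk. Multistage committee election. arXiv:2005.02300, 2020.

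\bibitem{Du26} Y.~Du. Bipartite exact matching in P. arXiv:2604.01571, 2026.

\bibitem{FHLW21} D.~Fischer, T.~A. Hartmann, S.~Lendl, and G.~J. Woeginger. An investigation of the recoverable robust assignment problem. In \emph{Proceedings of IPEC}, 2021.

\bibitem{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. W.~H. Freeman, 1979.

\bibitem{GTW14} A.~Gupta, K.~Talwar, and U.~Wieder. Changing bases: multistage optimization for matroids and matchings. In \emph{Proceedings of ICALP}, 2014. arXiv:1404.3768.

\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63:512--530, 2001.

\bibitem{IT22} Y.~Iwamasa and K.~Takazawa. Optimal matroid bases with intersection constraints: valuated matroids, M-convex functions, and their applications. \emph{Mathematical Programming}, 194, 2022. arXiv:2003.02424.

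\bibitem{KZ17} A.~Kasperski and P.~Zieli\'nski. Robust recoverable and two-stage selection problems. \emph{Discrete Applied Mathematics}, 233:52--64, 2017. arXiv:1505.06893.

\bibitem{KW91} D.~J. Kleitman and D.~B. West. Spanning trees with many leaves. \emph{SIAM Journal on Discrete Mathematics}, 4:99--106, 1991.

\bibitem{LLW21} T.~Lachmann, S.~Lendl, and G.~J. Woeginger. A linear time algorithm for the robust recoverable selection problem. \emph{Discrete Applied Mathematics}, 303:94--107, 2021.

\bibitem{LPT22} S.~Lendl, B.~Peis, and V.~Timmermans. Matroid bases with cardinality constraints on the intersection. \emph{Mathematical Programming}, 194, 2022. arXiv:1907.04741.

\bibitem{MVV87} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7:105--113, 1987.

\bibitem{PY82} C.~H. Papadimitriou and M.~Yannakakis. The complexity of restricted spanning tree problems. \emph{Journal of the ACM}, 29:285--309, 1982.

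\bibitem{SAO09} O.~\c{S}eref, R.~K. Ahuja, and J.~B. Orlin. Incremental network optimization: theory and algorithms. \emph{Operations Research}, 57:586--594, 2009.

\bibitem{TN95} T.~Tokuyama and J.~Nakano. Efficient algorithms for the Hitchcock transportation problem. \emph{SIAM Journal on Computing}, 24:563--578, 1995.

\end{thebibliography}

\end{document}
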